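\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PSD}{\mathcal{S}^n_+}
\newcommand{\DD}{\mathcal{DD}_n^*}
\newcommand{\SDD}{\mathcal{SDD}_n^*}
\newcommand{\SDB}{\mathcal{SDB}_n^*}
\newcommand{\K}{\mathcal{K}_n}
\newcommand{\dT}{\overline{\mathrm{dist}}_T}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Exact trace normalized distances for pairwise approximations of the semidefinite cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We evaluate the approximations of the semidefinite cone that bound each off-diagonal entry by a concave function of two diagonal entries. Wang and Yoshise computed the trace normalized distance for two such cones, $\SDD$ and $\DD$, and asked for its value for the intermediate polyhedral cone $\SDB$. We prove a Gershgorin-type bound on the Frobenius distance to the semidefinite cone. It determines the trace normalized distance within a factor $5/2$ for the whole class when $n\ge4$, and exactly for a family of cones joining $\SDD$ to $\DD$. We then give the exact value for $\SDB$ for every $n\ge2$; the formula changes at $n=48$. We also show that the optimal distance for expanded semidefinite bases with $2q$ inequalities per pair of indices has order $n^{1/(2q)}$.
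\end{abstract}

\section{Introduction}

A semidefinite program is a problem of the form
\[
\min\{\langle C,X\rangle\mid \langle A_j,X\rangle=b_j\ (j=1,\ldots,m),\ X\in\PSD\},
\]
where $\PSD$ is the cone of positive semidefinite matrices in the space $\mathbb{S}^n$ of real symmetric matrices, and $\langle A,B\rangle:=\sum_{i,j}A_{ij}B_{ij}$. When $n$ is large, one often replaces $\PSD$ by a larger cone $\mathcal{S}$ whose constraints involve only $2\times2$ principal submatrices. The usual choices are the duals $\DD$ and $\SDD$ of the cones of diagonally dominant and scaled diagonally dominant matrices \cite{AM}. Wang, Tanaka and Yoshise \cite{WTY} introduced a polyhedral cone $\SDB$ between these two and found it effective in cutting-plane methods.

Several measures of the resulting error have been studied. Bertsimas and Cory-Wright \cite{BC} bounded the smallest eigenvalue on $\DD$ and $\SDD$. Blekherman et al.\ \cite{BDMS,BDSS} considered the matrices whose $k\times k$ principal submatrices are positive semidefinite. They estimated the distance to $\PSD$ under a normalization of the Frobenius norm, and found the sharp bound on the smallest eigenvalue. Nenadov and Verlinde \cite{NV} recently bounded the distance for matrices with bounded entries in terms of random principal submatrices.

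Wang and Yoshise \cite{WY} showed that normalizing the Frobenius norm does not separate $\DD$ from $\SDD$ for $n\ge4$. They proposed the \emph{trace normalized distance}
\[
\dT(\mathcal{S},\PSD):=\sup_{X\in\mathcal{S},\ \Tr(X)=1}D(X),\qquad D(X):=\min_{P\in\PSD}\|X-P\|_F,
\]
and their main result is
\begin{equation}\label{eq:WY}
\dT(\SDD,\PSD)=\frac{n-2}{n},\qquad \dT(\DD,\PSD)=\frac{\sqrt n-1}{2}.
\end{equation}
The two values are obtained by different arguments, and the case of $\SDB$ is left open in \cite[Section 5]{WY}. To our knowledge, the best available bounds for $\SDB$ are the two values in \eqref{eq:WY}, whose ratio has order $\sqrt n$.

In this paper, we extend \eqref{eq:WY} to a class of cones that we call pairwise approximations. A single matrix inequality (Theorem \ref{thm:main}) yields both values in \eqref{eq:WY}, further families of exact values, and the order of the distance for the whole class (Theorem \ref{thm:gen} and Corollary \ref{cor}). We then solve the problem for $\SDB$ in every dimension (Theorem \ref{thm:sdb}).

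Section \ref{sec:def} defines the cones, and Section \ref{sec:ineq} proves the matrix inequality. Section \ref{sec:dist} computes the distances, and Section \ref{sec:end} contains closing remarks. One part of the proof of Theorem \ref{thm:sdb} is deferred to Appendix \ref{app}.

\section{Pairwise approximations of the semidefinite cone}\label{sec:def}

A \emph{pair bound} is a continuous, concave, symmetric function $\phi:\mathbb{R}^2_+\to\mathbb{R}$ that is positively homogeneous of degree one and satisfies $\phi(x,y)\ge\sqrt{xy}$. Being concave and nonnegative, it is nondecreasing in each variable. It defines the \emph{pairwise approximation}
\[
\K(\phi):=\{X\in\mathbb{S}^n\mid X_{ii}\ge0\ (1\le i\le n),\ |X_{ij}|\le\phi(X_{ii},X_{jj})\ (i\ne j)\},
\]
a closed convex cone containing $\PSD$.

Two families are of particular interest. For $0\le\tau\le1$, let
\[
\phi_\tau(x,y):=\sqrt{xy+\tau^2(x-y)^2/4}.
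\]
The cones $\K(\phi_\tau)$ increase from $\K(\phi_0)=\SDD$ to $\K(\phi_1)=\DD$. Next, for a nonempty finite set $H\subset(0,\infty)$ that is closed under taking reciprocals, let
\[
\phi_H(x,y):=\min_{\omega\in H}\tfrac12(\omega x+y/\omega).
\]
The cone $\K(\phi_H)$ is given by $X_{ii}\ge0$ and by the $2|H|$ inequalities $X_{ii}\pm2\omega X_{ij}+\omega^2X_{jj}\ge0$ ($\omega\in H$) for each pair $i<j$. It is dual to the cone generated by the expanded semidefinite bases of \cite{WTY} with parameters $\pm H$. The parameters chosen there give
\[
\SDB=\K(\phi_{\{t,1,1/t\}}),\qquad t:=\sqrt2-1,
\]
and we have $\PSD\subseteq\SDD\subseteq\SDB\subseteq\DD$.

\section{The Frobenius distance between a matrix and the semidefinite cone}\label{sec:ineq}

\begin{theorem}\label{thm:main}
Let $X\in\mathbb{S}^n$ have diagonal entries $d_i\ge0$. Suppose that $\lambda\ge0$ and $\epsilon_{ij}\ge0$ $(i\ne j)$ satisfy
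\begin{align}
X_{ij}^2&\le(\lambda d_j+\epsilon_{ij}d_i)(\lambda d_i+\epsilon_{ji}d_j)&&(i\ne j),\label{eq:pair}\\
\sum_{j\ne i}\epsilon_{ij}&\le1+\lambda&&(1\le i\le n).\label{eq:row}
\end{align}
Then $D(X)\le\lambda\Tr(X)$.
\end{theorem}

For $\lambda=0$ this is a form of the scaled diagonal dominance criterion. For $\lambda>0$ it controls all negative eigenvalues together, since $D(X)$ is the Euclidean norm of the vector of negative eigenvalues. Equivalently,
\begin{equation}\label{eq:dual}
D(X)=\max\bigl\{0,\ \sup\{-\langle X,Y\rangle\mid Y\succ0,\ \|Y\|_F=1\}\bigr\}.
\end{equation}

The theorem rests on Lemma \ref{lem:split}. We use the fact that $(Y_{ij}^2)$ is positive semidefinite when $Y$ is. The same fact underlies bounds on sums of squares of graph eigenvalues; see Ando and Lin \cite{AL} and Liu, Tang and Zhang \cite{LTZ}.

\begin{lemma}\label{lem:split}
Let $Y\succ0$ with $\|Y\|_F=1$, and let $d_1,\ldots,d_n>0$. There is a matrix $U\in\mathbb{R}^{n\times n}$ such that
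\[
0\le U_{ij}\le Y_{ii},\qquad U_{ij}U_{ji}=Y_{ij}^2\quad(1\le i,j\le n),\qquad \sum_{i,j}d_jU_{ij}\le\sum_id_i.
\]
\end{lemma}

\begin{proof}
Since $\Tr(Y)\ge1$, there is $\theta>0$ for which the numbers $p_i:=\min\{Y_{ii},d_i/\theta\}$ sum to one. Put $g_i:=d_i/p_i$ and $h_{ij}:=\max\{g_i,g_j\}$. Then $g_i\ge\theta$, and $p_i=Y_{ii}$ whenever $g_i>\theta$. We first show that
\begin{equation}\label{eq:layer}
\sum_{i,j}h_{ij}Y_{ij}^2\le\sum_{i,j}h_{ij}p_ip_j.
\end{equation}
The function $|x|_Y:=(\sum_{i,j}Y_{ij}^2x_ix_j)^{1/2}$ is a seminorm. It equals $1$ at the all-ones vector and $Y_{ii}$ at the $i$th unit vector. Let $I_s:=\{i\mid g_i\le s\}$. For $s\ge\theta$, the triangle inequality gives
\[
|\mathbf{1}_{I_s}|_Y\ge1-\sum_{i\notin I_s}Y_{ii}=\sum_{i\in I_s}p_i,
\]
while $I_s$ is empty for $s<\theta$. This proves \eqref{eq:layer}, whose two sides are
\[
\int_0^\infty\bigl(1-|\mathbf{1}_{I_s}|_Y^2\bigr)\,ds\quad\text{and}\quad\int_0^\infty\Bigl(1-\Bigl(\sum_{i\in I_s}p_i\Bigr)^2\Bigr)\,ds.
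\]

Set $U_{ii}:=Y_{ii}$ and, for $i<j$,
\[
U_{ij}:=\max\{d_i/h_{ij},\ Y_{ij}^2/Y_{jj}\},\qquad U_{ji}:=Y_{ij}^2/U_{ij}.
\]
The first two required properties follow from $d_i/h_{ij}\le p_i\le Y_{ii}$ and $Y_{ij}^2\le Y_{ii}Y_{jj}$. Moreover,
\begin{equation}\label{eq:U}
d_jU_{ij}+d_iU_{ji}\le h_{ij}Y_{ij}^2+d_id_j/h_{ij}.
\end{equation}
For $i=j$ this is the arithmetic--geometric mean inequality. For $i<j$ it is an equality if $U_{ij}=d_i/h_{ij}$. Otherwise $U_{ij}$ lies between $d_i/h_{ij}$ and $h_{ij}Y_{ij}^2/d_j$, and the convex function $u\mapsto d_ju+d_iY_{ij}^2/u$ equals the right side of \eqref{eq:U} at both of these points.

Finally, $d_id_j/h_{ij}=p_ip_j\min\{g_i,g_j\}$. Summing \eqref{eq:U} and using \eqref{eq:layer}, we obtain
\[
2\sum_{i,j}d_jU_{ij}\le\sum_{i,j}p_ip_j(g_i+g_j)=2\sum_id_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Increasing the diagonal preserves the hypotheses, so by continuity we may assume that all $d_i>0$. Take $Y$ as in \eqref{eq:dual} and $U$ as in Lemma \ref{lem:split}. By \eqref{eq:pair},
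\[
2|X_{ij}Y_{ij}|\le(\lambda d_j+\epsilon_{ij}d_i)U_{ij}+(\lambda d_i+\epsilon_{ji}d_j)U_{ji}\qquad(i\ne j).
\]
Using $U_{ij}\le Y_{ii}=U_{ii}$ and \eqref{eq:row}, we get
\begin{align*}
-\langle X,Y\rangle&\le\lambda\sum_{i\ne j}d_jU_{ij}+\sum_id_iY_{ii}\Bigl(\sum_{j\ne i}\epsilon_{ij}-1\Bigr)\\
&\le\lambda\sum_{i,j}d_jU_{ij}\le\lambda\Tr(X).\qedhere
\end{align*}
\end{proof}

\section{The trace normalized distance between the semidefinite cone and a pairwise approximation}\label{sec:dist}

For $\tau\ge0$ and a pair bound $\phi$, define
\[
s_n(\tau):=\frac{\sqrt{1+(n-1)\tau^2}-1}{2},\qquad c_n(\phi):=\max_{1/n\le r\le1}\frac{\phi(1,r)}{\sqrt r}.
\]
Thus $s_n(\tau)$ is the nonnegative root of $s(s+1)=(n-1)\tau^2/4$. Table \ref{tab} compares the results of this section with those of \cite{WY}.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
Source & Cone & Result & Upper bound technique\\\hline
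\cite{WY} & $\SDD$ & Exact & Averaging\\
\cite{WY} & $\DD$ & Exact & Extreme points\\\hline
Theorem \ref{thm:gen} & Any $\K(\phi)$ & Within factor $5/2$ & Theorem \ref{thm:main}\\
Corollary \ref{cor} & $\K(\phi_\tau)$ & Exact & Theorem \ref{thm:main}\\
Corollary \ref{cor} & $\K(\phi_H)$ & Exact for large $n$ & Theorem \ref{thm:main}\\
Theorem \ref{thm:sdb} & $\SDB$ & Exact & Theorem \ref{thm:main}, extreme points\\\hline
\end{tabular}
\caption{Results on the trace normalized distance.}\label{tab}
\end{table}

\subsection{The trace normalized distance between $\K(\phi)$ and $\PSD$}

\begin{theorem}\label{thm:gen}
Let $\phi$ be a pair bound and $\tau:=2\phi(1,0)$.
\begin{enumerate}
\item[(i)] Let $c\ge1$ satisfy $\phi(x,y)^2\le c^2xy+\tau^2(x-y)^2/4$ on $\mathbb{R}^2_+$. For all $n\ge2$,
\[
\max\Bigl\{s_n(\tau),\frac{n-2}{n}\Bigr\}\le\dT(\K(\phi),\PSD)\le\max\Bigl\{s_n(\tau),\frac{(n-1)c-1}{n}\Bigr\}.
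\]
\item[(ii)] For all $n\ge4$,
\[
\tfrac25\,c_n(\phi)\le\dT(\K(\phi),\PSD)\le c_n(\phi).
\]
\end{enumerate}
\end{theorem}

The lower bounds come from Lemma \ref{lem:low}. Its matrices include, up to signs and scaling, the extremal matrices for $\SDD$ and $\DD$ used in \cite{BDMS,WY}.

\begin{lemma}\label{lem:low}
Let $1\le k\le n$, $l:=n-k$, $0\le r\le1$, and
\[
\Gamma_{k,r}:=\begin{pmatrix}k-2&\phi(1,r)\sqrt{kl}\\ \phi(1,r)\sqrt{kl}&r(l-2)\end{pmatrix}.
\]
Then $\dT(\K(\phi),\PSD)\ge\lambda_{\max}(\Gamma_{k,r})/(k+rl)$ for $n\ge2$.
\end{lemma}

\begin{proof}
With $J$ denoting all-ones blocks, the matrix
\[
G:=\begin{pmatrix}2I_k-J&-\phi(1,r)J\\-\phi(1,r)J&r(2I_l-J)\end{pmatrix}
\]
lies in $\K(\phi)$ and has trace $k+rl$. If $l\ge1$, then $-G$ acts as $\Gamma_{k,r}$ on the vectors that are constant on both blocks. If $l=0$, then $\lambda_{\max}(\Gamma_{k,r})=n-2$ is again an eigenvalue of $-G$.
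\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The choices $(k,r)=(1,0)$ and $k=n$ give the lower bound in (i). For (ii), let $r$ attain $c_n(\phi)$, and let $k$ be the least integer in $[2,n-2]$ with $k/l\ge r$. The ratio $k/l$ starts at $2/(n-2)\le4r$, ends at a value of at least $1$, and grows by a factor of at most $9/4$ in each step. Hence $1\le k/(rl)\le4$. The diagonal of $\Gamma_{k,r}$ is nonnegative, so
\[
\frac{\lambda_{\max}(\Gamma_{k,r})}{k+rl}\ge c_n(\phi)\frac{\sqrt{k\cdot rl}}{k+rl}\ge\frac25c_n(\phi).
\]

For the upper bounds, let $\lambda$ be the asserted bound and apply Theorem \ref{thm:main} with all $\epsilon_{ij}$ equal to $\epsilon:=(1+\lambda)/(n-1)$. In (i) we have $\lambda+\epsilon\ge c$ and $\lambda\epsilon\ge\tau^2/4$, so \eqref{eq:pair} follows from
\[
(\lambda y+\epsilon x)(\lambda x+\epsilon y)=(\lambda+\epsilon)^2xy+\lambda\epsilon(x-y)^2.
\]
In (ii), for $0\le r\le1$, the monotonicity of $\phi$ gives
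\[
(\lambda r+\epsilon)(\lambda+\epsilon r)\ge\lambda^2\max\{r,1/n\}\ge\phi(1,r)^2,
\]
and \eqref{eq:pair} follows by homogeneity.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For all $n\ge2$ and $0\le\tau\le1$,
\[
\dT(\K(\phi_\tau),\PSD)=\max\Bigl\{\frac{n-2}{n},\ \frac{\sqrt{1+(n-1)\tau^2}-1}{2}\Bigr\}.
\]
\item[(ii)] Let $\tau:=\min H$, and let $c$ be the largest of $1$ and the numbers $(\omega+\omega')/(2\sqrt{\omega\omega'})$ for consecutive elements $\omega,\omega'$ of $H$. If $n\ge1+4c(c+1)/\tau^2$, then
\[
\dT(\K(\phi_H),\PSD)=s_n(\tau).
\]
\item[(iii)] For all $n\ge4$ and $q\ge1$,
\[
\frac25\cosh\frac{\ln n}{2q}\le\inf_{|H|=q}\dT(\K(\phi_H),\PSD)\le\cosh\frac{\ln n}{2q}.
\]
The upper bound holds for $H=\{n^{(2j-q-1)/(2q)}\mid 1\le j\le q\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm:gen}(i) with $c=1$. For the other parts, observe that
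\[
\phi_H(1,r)/\sqrt r=\cosh\min_{\omega\in H}|\ln\sqrt r-\ln\omega|.
\]
This is at most $c$ for $\tau^2\le r\le1$. For $r\le\tau^2$ we have
\[
\phi_H(1,r)^2=r+(\tau-r/\tau)^2/4\le r+\tau^2(1-r)^2/4.
\]
So Theorem \ref{thm:gen}(i) applies. The condition on $n$ in (ii) means that $s_n(\tau)\ge c$, which proves (ii).

By symmetry, $c_n(\phi_H)$ is the hyperbolic cosine of the largest distance from a point of $[-\frac12\ln n,\frac12\ln n]$ to $\ln H$. If $|H|=q$, that distance is at least $(\ln n)/(2q)$, with equality for the stated $H$. Now apply Theorem \ref{thm:gen}(ii).
\end{proof}

The cases $\tau=0$ and $\tau=1$ of part (i) are the two formulas in \eqref{eq:WY}.

\subsection{The trace normalized distance between $\SDB$ and $\PSD$}\label{sec:sdb}

For $1\le k\le n$ and $l=n-k$, define
\[
\mu_{n,k}:=\frac{k-2+t(l-2)+\sqrt{(k-2-t(l-2))^2+2kl}}{2(k+tl)}.
\]

\begin{theorem}\label{thm:sdb}
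With $t=\sqrt2-1$,
\[
\dT(\SDB,\PSD)=\begin{cases}\displaystyle\max_{1\le k\le n}\mu_{n,k}&(2\le n\le47),\\[3mm]
\dfrac{\sqrt{1+(n-1)t^2}-1}{2}&(n\ge48).\end{cases}
\]
\end{theorem}

From now on, $\lambda$ denotes the right side of this formula, and $\phi:=\phi_{\{t,1,1/t\}}$. We freely use $t^2=1-2t$, $1+t=\sqrt2$ and $1-t=t(1+t)$. We have
\[
\phi(1,r)=\frac{t+r/t}{2}\quad(0\le r\le t),\qquad\phi(1,r)=\frac{1+r}{2}\quad(t\le r\le1).
\]
In particular $\phi(1,t)^2=1/2$, so $\mu_{n,k}=\lambda_{\max}(\Gamma_{k,t})/(k+tl)$. Lemma \ref{lem:low}, with $r=t$ or $(k,r)=(1,0)$, gives the lower bound in Theorem \ref{thm:sdb}.

We record some estimates of $\lambda$. For $n\le47$,
\begin{equation}\label{eq:lam}
1-2/n\le\lambda<1.
\end{equation}
Indeed, $\mu_{n,n}=1-2/n$, and $\mu_{n,k}<1$ is equivalent to $2(k+t^2l)+4t>t^2kl/2$. The latter follows from
\begin{equation}\label{eq:id}
(k+l)(k+t^2l)-2kl=(k-tl)^2
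\end{equation}
and $(t^2/2-4/n)kl<0.4$. Evaluating $\mu_{n,14}$ and $s_{48}(t)$ gives
\begin{equation}\label{eq:num}
\begin{array}{c|ccccccc}
n&42&43&44&45&46&47&\ge48\\\hline
\lambda>&0.992&0.993&0.994&0.996&0.997&0.9984&1.0053
\end{array}
\end{equation}

For the upper bound we begin as in \cite{WY}: the convex function $D$ attains its maximum over the polytope $\{X\in\SDB\mid\Tr(X)=1\}$ at an extreme point. For $\DD$, all extreme points have the same spectrum. For $\SDB$ this fails, but Proposition \ref{prop} describes their diagonals, and this is enough to apply Theorem \ref{thm:main} with unequal weights.

\begin{proposition}\label{prop}
Let $X$ be an extreme point of $\{X\in\SDB\mid\Tr(X)=1\}$. The set of positive diagonal values of $X$ is $\{d,dt,\ldots,dt^{L-1}\}$ for some $d>0$ and $L\ge1$.
\end{proposition}

\begin{proof}
We have $|X_{ij}|=\phi(X_{ii},X_{jj})$ for $i\ne j$, since otherwise $X_{ij}$ could be perturbed in both directions. Join two indices with positive diagonal entries if the ratio of these entries is $t^{\pm1}$. It suffices to prove that this graph is connected.

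If it is not, multiply the diagonal entries in one component by $1+s$, and rescale the others by a common factor so that the trace stays one. Keep the signs of the off-diagonal entries and the equalities $|X_{ij}|=\phi(X_{ii},X_{jj})$. The function $\phi$ is homogeneous, and it is locally linear where the ratio of its arguments differs from $t^{\pm1}$. Thus the new matrix is feasible and affine in $s$ for small $|s|$, contradicting extremality.
\end{proof}

Fix an extreme point $X$, rescaled so that $d=1$, and put $T:=\Tr(X)$. We must show that $D(X)\le\lambda T$. For $n=2$, the diagonal is $(1,0)$, $(1,1)$ or $(1,t)$ up to order, and $D(X)/T$ is $s_2(t)$, $0$ or $\mu_{2,1}=s_2(t)$, respectively. So let $n\ge3$.

An index $i$ has \emph{level} $a$ if $X_{ii}=t^a$. Let $n_a$ be the number of such indices, so that $n_a=0$ unless $0\le a<L$. Put $N_a:=n_0+\cdots+n_a$, and define
\begin{gather*}
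\delta:=\max\{1-\lambda,0\},\qquad\gamma:=\frac{t^2}{4\lambda},\qquad g:=\max\{\gamma-\delta,0\},\\
R:=1+\lambda-(n-1)\delta,\qquad R_j:=R-g(n-j).
\end{gather*}
Call $(\alpha,\beta)\in\mathbb{R}^2_+$ \emph{admissible} if
\[
(\lambda t+\delta+\alpha)(\lambda+t\delta+t\beta)\ge1/2.
\]
The admissible pairs form a convex set, and increasing a coordinate preserves admissibility.

\begin{lemma}\label{lem:level}
Suppose that admissible pairs $(\alpha_a,\beta_a)$, $0\le a\le L-2$, satisfy
\begin{equation}\label{eq:level}
\beta_{a-1}n_{a-1}+\alpha_an_{a+1}\le R_{N_{a+2}}\qquad(0\le a\le L-1),
\end{equation}
where terms with $n_{-1}$ or $n_L$ are omitted. Then $D(X)\le\lambda T$.
\end{lemma}

\begin{proof}
For $i$ of level $a$, set
\[
\epsilon_{ij}:=\delta+\begin{cases}\alpha_a&(j\text{ has level }a+1),\\ \beta_{a-1}&(j\text{ has level }a-1),\\ g&(X_{jj}<t^2X_{ii}),\\0&(\text{otherwise}).\end{cases}
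\]
If $X_{ii}=0$, set $\epsilon_{ij}:=\delta$. Then \eqref{eq:level}, which also forces $R\ge0$, gives \eqref{eq:row}.

Condition \eqref{eq:pair} is trivial if both diagonal entries vanish. Otherwise let $r:=X_{jj}/X_{ii}\le1$; we need
\[
\phi(1,r)\le\sqrt{(\lambda r+\epsilon_{ij})(\lambda+\epsilon_{ji}r)}.
\]
For $r=t$ this is admissibility. For $r\in\{1,t^2\}$, the right side is at least $(\lambda+\delta)\sqrt r\ge\sqrt r=\phi(1,r)$. For $r<t^2$, the right side is the concave function $\sqrt{(\lambda r+\delta+g)(\lambda+\delta r)}$. It dominates the affine function $(t+r/t)/2$ at $r=0$ and $r=t^2$, and hence in between. Theorem \ref{thm:main} now applies.
\end{proof}

For $n\le47$ we have $\delta=1-\lambda$ and $R=2-n\delta\ge0$ by \eqref{eq:lam}. Admissibility then reads $A\alpha+B\beta+t\alpha\beta\ge C$, where
\[
A:=\lambda+t\delta\ge t,\qquad B:=t(\lambda t+\delta)\ge t^2,\qquad C:=\frac{t^2}{2}(2\lambda-1)^2\le\frac{t^2}{2}.
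\]
Put $f(x,\rho):=\rho(Ax+B(1-x)+t\rho)-Cx(1-x)$. For $0<x<1$ and $\rho\ge0$, the pair $(\rho/(1-x),\rho/x)$ is admissible exactly when $f(x,\rho)\ge0$.

\begin{lemma}\label{lem:grid}
Let $3\le n\le47$ and $0\le x\le1$. Then
\begin{enumerate}
\item[(i)] $f(x,R/n)\ge0$ if $nx$ is an integer;
\item[(ii)] $f(x,R/n)\ge-t^2/(8n^2)$;
\item[(iii)] $f(x,\rho)\ge0$ if $\rho\ge R/n+1/(8n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real $k,l\ge0$ with $k+l=n$, expansion gives
\begin{equation}\label{eq:fdet}
n^2f(k/n,R/n)=\det\bigl(\lambda(k+tl)I-\Gamma_{k,t}\bigr).
\end{equation}
Thus (i) follows from $\lambda\ge\mu_{n,k}$, the case $x=0$ being trivial. As a polynomial in $x$, $f$ has degree at most two and its coefficient of $x^2$ is $C$. Between consecutive grid points it therefore lies at most $C/(4n^2)$ below its chord, which proves (ii). Part (iii) follows from $\partial f/\partial\rho\ge t^2$.
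\end{proof}

\begin{lemma}\label{lem:small}
If $3\le n\le43$, then $D(X)\le\lambda T$.
\end{lemma}

\begin{proof}
We claim that $R_j\ge0$ for $0\le j\le n$, and that $(R_j/l,R_j/k)$ is admissible for all positive integers $k,l$ with $j=k+l\le n$.

If $g=0$ or $j=n$, then $R_j=R$, and the pair dominates $(R/(n-k),R/k)$. The latter is admissible by Lemma \ref{lem:grid}(i). Suppose that $g>0$ and $j<n$. We have $\lambda\ge2t^2n/15$, by \eqref{eq:lam} for $n\le41$ and by \eqref{eq:num} for $n=42,43$. Hence $R-gn=2-n\gamma\ge1/8$. So $R_j\ge0$, and for $j\ge1$,
\[
\frac{R_j}{j}-\frac Rn=(R-gn)\Bigl(\frac1j-\frac1n\Bigr)\ge\frac1{8n^2}.
\]
Lemma \ref{lem:grid}(iii) with $x=k/j$ and $\rho=R_j/j$ proves the claim.

For $0\le a\le L-2$, let $j_a:=n_{a-1}+n_a+n_{a+1}+n_{a+2}$ and
\[
\alpha_a:=\frac{R_{j_a}}{n_{a-1}+n_{a+1}},\qquad\beta_a:=\frac{R_{j_a}}{n_a+n_{a+2}}.
\]
These pairs are admissible by the claim. If $L=1$, the left side of \eqref{eq:level} is zero. Otherwise it is a convex combination of $R_{j_{a-1}}$ and $R_{j_a}$, and $j_{a-1},j_a\le N_{a+2}$. In both cases Lemma \ref{lem:level} applies.
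\end{proof}

\begin{lemma}\label{lem:large}
If $n\ge44$, then $D(X)\le\lambda T$.
\end{lemma}

This range contains the change of formula, near which many extreme points are almost optimal. The proof is given in Appendix \ref{app}. Lemmas \ref{lem:small} and \ref{lem:large} complete the proof of Theorem \ref{thm:sdb}.

\begin{remark}
Every lower bound above comes from a single negative eigenvalue. Hence Theorems \ref{thm:gen} and \ref{thm:sdb} and Corollary \ref{cor} remain true when the distance is measured in any Schatten $p$-norm with $2\le p\le\infty$. These are the $(\Tr(\cdot),p)$ distances of \cite{WY}.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We derived both formulas of Wang and Yoshise from one inequality, extended them to other pairwise approximations, and computed $\dT(\SDB,\PSD)$ for all $n\ge2$. For large $n$, passing from $\DD$ to $\SDB$ multiplies the distance by about $\sqrt2-1$ and leaves its order $\sqrt n$ unchanged. The choice $H=\{n^{-1/3},1,n^{1/3}\}$ uses the same number of inequalities as $\SDB$ and has distance of order $n^{1/6}$. Among the cones $\K(\phi_H)$, a bounded distance requires $|H|$ to be at least of order $\log n$, and this order suffices.

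We do not know the best constants in Theorem \ref{thm:gen}(ii). It also remains to be tested whether the parameters in Corollary \ref{cor}(iii) improve cutting-plane methods in practice.

\appendix
\section{Proof of Lemma \ref{lem:large}}\label{app}

Let $n\ge44$, and let $m:=N_{L-1}$ be the number of positive diagonal entries of $X$. Call $X$ \emph{short} if $L\le2$, or if $L=3$, $n_2\le2$ and $m\le47$. Matrices that are not short are handled by Lemma \ref{lem:level}. For short matrices we reduce the problem to an eigenvalue of a matrix of order at most four.

By \eqref{eq:lam} and \eqref{eq:num}, we have $g=\gamma-\delta$ and
\begin{equation}\label{eq:est}
\begin{array}{lll}
2-n\gamma\ge0,&g\ge0.0368&(44\le n\le46),\\
2-n\gamma\ge-0.0193,&g\ge0.04129&(n=47),\\
(n-1)\gamma=1+\lambda,&\delta=0&(n\ge48).
\end{array}
\end{equation}

\subsection{Extreme points that are not short}

Put $(\theta,\bar\alpha):=(1/2,2)$ for $n\le47$, and $(\theta,\bar\alpha):=(1,1.9)$ for $n\ge48$. Let $u:=R/(n-\theta)$. Then $g\le u$ by \eqref{eq:est}: for $n\le47$ this is equivalent to $n\gamma-2\le g/2$, and for $n\ge48$ it is an equality. Hence $R_j\ge u(j-\theta)$ for $j\le n$.

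Let $\mathcal{F}$ be the set of $(\alpha,\beta)$ for which $(u\alpha,u\beta)$ is admissible. By Lemma \ref{lem:level}, it suffices to find $(\alpha_a,\beta_a)\in\mathcal{F}$ with
\begin{equation}\label{eq:budget}
\beta_{a-1}n_{a-1}+\alpha_an_{a+1}\le N_{a+2}-\theta\qquad(0\le a\le L-1).
\end{equation}
The set $\mathcal{F}$ contains the following points:
\begin{enumerate}
\item[(F1)] all positive $(\alpha,\beta)$ with $1/\alpha+1/\beta=1$;
\item[(F2)] for $n\le47$, the points $(2,1/2)$, $(12/7,2)$ and $(15/8,3/2)$;
\item[(F3)] for $n\ge48$, the point $(1.9,0)$ and all $(\alpha,\beta)$ with $\alpha,\beta\ge1$ and $43\alpha+8\beta\ge81$.
\end{enumerate}

For $n\le47$, (F1) follows from Lemma \ref{lem:grid}(iii), since $u-R/n\ge R/(2n^2)$ and $R>1$. In particular $(10/7,10/3)\in\mathcal{F}$. Moving from this point to $(2,1/2)$ or $(12/7,2)$ changes $A\alpha+B\beta+tu\alpha\beta$ by
\[
\tfrac47A-\tfrac{17}{6}B-\tfrac{79}{21}tu\qquad\text{or}\qquad\tfrac27A-\tfrac43B-\tfrac43tu.
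\]
Both are positive, because $A\ge0.994$, $B\le0.174$ and $tu\le0.0191$. The point $(15/8,3/2)$ dominates the midpoint of $(2,1/2)$ and $(12/7,2)$. This proves (F2).

For $n\ge48$, we have $u=t^2/(4\lambda)$, and membership in $\mathcal{F}$ means
\[
\lambda^2+\frac t4\alpha+\frac{t^3}{4}\beta+\frac{t^4}{16\lambda^2}\alpha\beta\ge\frac1{2t}=1.20710\ldots.
\]
At each of $(1.9,0)$, $(1,19/4)$ and $(73/43,1)$, the left side increases with $\lambda\ge1$ and exceeds $1.2072$ at $\lambda=1.0053$. Convexity gives (F3). Then (F1) follows from the Cauchy--Schwarz inequality, as $(\sqrt{43}+\sqrt8)^2>81$.

\medskip\noindent\emph{Choice of the pairs.}
Put $M_0:=N_2-\theta$ and $M_a:=n_a+n_{a+1}+n_{a+2}$ for $a\ge1$. Call $0$ \emph{special} if $\bar\alpha n_1>M_0$, and call $a\ge1$ \emph{special} if $2n_{a+1}>M_a$. For $0\le a\le L-2$, define
\[
(\alpha_a,\beta_a):=\begin{cases}
(\bar\alpha,\ 1-\theta)&(a\text{ not special}),\\
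\bigl(M_a/n_{a+1},\ M_a/(n_a+n_{a+2})\bigr)&(a\ge1\text{ special}),\\
\bigl(M_0/n_1,\ (M_0+n_3-\bar\alpha n_2)/n_0\bigr)&(a=0\text{ special}).
\end{cases}
\]
If $a$ is special, then $n_{a+1}\ge n_a+n_{a+2}$, so $a+1$ is not special. We always have $\alpha_an_{a+1}\le M_a$, which gives \eqref{eq:budget} for $a=0$. For $a\ge1$ there are three cases.
\begin{itemize}
\item If $a-1$ is not special, the left side of \eqref{eq:budget} is at most $(1-\theta)n_{a-1}+M_a\le N_{a+2}-\theta$.
\item If $a-1\ge1$ is special, then $\beta_{a-1}>2\ge\bar\alpha$. The left side is at most $\beta_{a-1}(n_{a-1}+n_{a+1})=M_{a-1}\le N_{a+2}-1$.
\item If $a-1=0$ is special, the left side equals $M_0+n_3=N_3-\theta$.
\end{itemize}
By (F1)--(F3), it only remains to check that $(\alpha_0,\beta_0)\in\mathcal{F}$ when $0$ is special. Write $(x,y,z):=(n_0,n_1,n_2)$. Then $x,z\ge1$ and $y\ge x+z$.

\medskip\noindent\emph{The case $n\le47$.}
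Since $X$ is not short, $n_3\ge1$ or $z\ge3$. Let $\beta^*:=M_0/(M_0-y)>2$, so that $1/\alpha_0+1/\beta^*=1$. By (F1) we are done if $\beta_0\ge\beta^*$, that is, if
\[
\beta^*(z-1/2)+n_3\ge2z.
\]
This holds if $n_3\ge1$, and also if $z\ge3$ and $\beta^*\ge12/5$. Otherwise $z\ge3$, $\alpha_0>12/7$ and $\beta_0=(x+y-z-1/2)/x$. If $y>x+z$, then $\beta_0\ge2$. If $y=x+z$, then $\alpha_0=2-1/(2y)\ge15/8$ and $\beta_0\ge3/2$. In both cases (F2) applies.

\medskip\noindent\emph{The case $n\ge48$.}
Here $\alpha_0,\beta_0\ge1$, so by (F3) it suffices to prove
\[
\Delta:=\frac{43}{8}\cdot\frac{x+z-1}{y}+\frac{y-0.9z-1+n_3}{x}\ge3.75.
\]
Suppose that $z\ge2$. Since $0$ is special, $z<z^*:=0.9y-x+1$. As $\Delta$ is affine in $z$, we check the two endpoints. At $z^*$, the first term exceeds $4.8$ and the second is at least $-1$. At $z=2$, the arithmetic--geometric mean inequality gives
\[
\Delta\ge\sqrt{21.5(1+1/x)}-2.8/x.
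\]
This bound is concave in $1/x\in[0,1]$, and its endpoint values $\sqrt{21.5}$ and $\sqrt{43}-2.8$ exceed $3.75$.

Suppose that $z=1$. Then $\Delta=43x/(8y)+y/x-(1.9-n_3)/x$. The first two terms sum to at least $4.63$, and to at least $4.68$ if $x=1$, because $y$ is an integer. This suffices if $n_3\ge1$ or $x\ge3$. Otherwise $L=3$, and $m\ge48$ because $X$ is not short. Then $x\le2$ and $y\ge45$, so again $\Delta>3.75$.

\subsection{Reduction of short extreme points to one eigenvalue}

Now let $X$ be short. Partition the indices into the levels and, if $m<n$, a block of size $n_\infty:=n-m$ with diagonal value $t^\infty:=0$. Define a matrix $\Gamma$, indexed by the blocks, by
\[
\Gamma_{aa}:=(n_a-2)t^a,\qquad\Gamma_{ab}:=\phi(t^a,t^b)\sqrt{n_an_b}\quad(a\ne b).
\]
We prove that
\begin{equation}\label{eq:one}
D(X)\le\max\{0,\lambda_{\max}(\Gamma)\}.
\end{equation}

Let $\Psi$ be obtained from $\Gamma$ by replacing its negative diagonal entries by zero. We first show that $\Psi$ has at most one positive eigenvalue. For a vector $v$, put $\xi_a:=\sqrt{n_at^a}\,v_a$ for $a=0,1,2$, with $\xi_a=0$ for absent levels. On the hyperplane $\xi_0+\sqrt t\,\xi_1+t\xi_2=0$, the terms containing $v_\infty$ cancel, and
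\begin{align*}
v^T\Psi v&=(\xi_0+\xi_2+\sqrt t\,\xi_1)(\xi_0+\xi_2+\xi_1/\sqrt t)-\sum_{a<L}\min\{1,2/n_a\}\xi_a^2\\
&=(1-t)^2\xi_2(\xi_2+\xi_1/\sqrt t)-\sum_{a<L}\min\{1,2/n_a\}\xi_a^2.
\end{align*}
Since $n_2\le2$, this is nonpositive if $\xi_1\xi_2\le0$. If $\xi_1\xi_2>0$, then $L=3$, $n_0+n_1\le46$ and $|\xi_0|\ge\sqrt t\,|\xi_1|$. By $\min\{1,2/n_a\}\ge2/(n_a+1)$ and the Cauchy--Schwarz inequality, the terms $a=0,1$ of the sum total at least $(|\xi_0|+|\xi_1|)^2/24\ge0.112\,\xi_1^2$. Hence
\[
v^T\Psi v\le-0.656\,\xi_2^2+0.534\,\xi_1\xi_2-0.112\,\xi_1^2\le0.
\]
Thus $\Psi$ is negative semidefinite on a hyperplane, as required.

Take $Y$ as in \eqref{eq:dual}, and let $Z_{ab}$ be the Frobenius norm of its $(a,b)$ block. The matrix $W:=(Z_{ab}^2)$ consists of the block sums of $(Y_{ij}^2)$. So it is positive semidefinite and its entries sum to one. Each diagonal block of $Y$ has trace at least $Z_{aa}>0$. Applying the Cauchy--Schwarz inequality in each block, we obtain
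\[
-\langle X,Y\rangle\le\sum_{i,j}\phi(X_{ii},X_{jj})|Y_{ij}|-2\sum_iX_{ii}Y_{ii}\le\langle\Gamma,Z\rangle.
\]

Let $p$ maximize $\sum_{a,b}\Psi_{ab}\sqrt{p_ap_b}$ subject to $0\le p_a\le Z_{aa}$ and $\sum_ap_a\le1$, and let $\kappa>0$ be the maximum. All $p_a$ are positive. Indeed, the off-diagonal entries of $\Psi$ are positive, so otherwise a step of length $s$ toward a positive feasible point would gain order $\sqrt s$ and lose $O(s)$.

Put $v_a:=\sqrt{p_a}$ and $h_a:=(\Psi v)_a/v_a$. The Karush--Kuhn--Tucker conditions give multipliers $\nu,\nu_a\ge0$ with $h_a=\nu+\nu_a$. By complementary slackness,
\[
\kappa=\sum_ah_ap_a=\nu+\sum_a\nu_aZ_{aa}\ge(h^TWh)^{1/2},
\]
where the last step is the triangle inequality for the seminorm defined by $W$. Since $\Psi$ has only one positive eigenvalue and $v^T\Psi v=\kappa>0$, the reverse Cauchy--Schwarz inequality gives $\kappa\Psi\preceq\Psi vv^T\Psi$. Therefore
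\[
\langle\Psi,Z\rangle^2\le\kappa\sum_{a,b}\Psi_{ab}\frac{W_{ab}}{v_av_b}\le h^TWh\le\kappa^2.
\]
The first step is the Cauchy--Schwarz inequality with the nonnegative weights $\Psi_{ab}$, and the second uses $(W_{ab}/(v_av_b))\succeq0$.

Finally, $\Gamma-\Psi$ is diagonal and nonpositive, and $Z_{aa}\ge v_a^2$. Hence $\langle\Gamma,Z\rangle\le v^T\Gamma v$. Since $\|v\|\le1$, this proves \eqref{eq:one}.

\subsection{The eigenvalue bound}

It remains to prove $\lambda TI-\Gamma\succeq0$. Take the Schur complement of the entry $(\infty,\infty)$, if it is present, and substitute $v_a=\sqrt{n_a}\,y_a$. The claim becomes $E(\lambda,\zeta)\ge0$ for all $y\in\mathbb{R}^L$, where $\zeta:=\gamma(n-m)$ and
\begin{align*}
E(\lambda,\zeta):={}&\lambda T\sum_an_ay_a^2+2\sum_an_at^ay_a^2\\
&-\sum_{a,b}\phi(t^a,t^b)n_an_by_ay_b-\frac\zeta T\Bigl(\sum_an_at^ay_a\Bigr)^2.
\end{align*}

\medskip\noindent\emph{At most two levels.}
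Write $(k,l):=(n_0,n_1)$ with $k\ge1$ and $l\ge0$. Put $S:=k+t^2l$ and $w:=k-tl$. In the variables $v$, the form $E$ has the matrix
\[
V:=\begin{pmatrix}\lambda T+2-k&-\sqrt{kl/2}\\-\sqrt{kl/2}&\lambda T+t(2-l)\end{pmatrix}-\frac\zeta T\eta\eta^T,\qquad\eta:=\begin{pmatrix}\sqrt k\\t\sqrt l\end{pmatrix};
\]
for $l=0$ we have merely appended a positive diagonal entry. The double sum in $E$ equals $(ky_0+ly_1)(ky_0+tly_1)$, so $V$ is positive definite on $\eta^\perp$. It thus suffices to prove that
\begin{equation}\label{eq:Q}
Q:=\det V=(2-\zeta)(\lambda S+2t)+(\lambda-1)(\lambda T^2+2tm)-t^2kl/2
\end{equation}
is nonnegative.

First take any $\lambda\ge1$, with $\gamma=t^2/(4\lambda)$ and $\zeta=\zeta_\lambda:=1+\lambda-\gamma(m-1)$. By \eqref{eq:est}, this covers $n\ge48$. Using \eqref{eq:id}, we find
\[
Q=\frac{t^2}{4}\bigl[w^2-S+2t(m-1)\bigr]+(\lambda-1)\bigl[\lambda(T^2-S)+2t(1-\gamma)(m-1)\bigr].
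\]
The second bracket is nonnegative. The first equals $w^2-t^2w+\sqrt2\,tl-2t$. For $l\ge2$ it is at least $2t^2-t^4/4>0$. For $l\in\{0,1\}$ it vanishes at $k=1$ and increases with $k$. Hence $Q\ge0$.

Next let $44\le n\le47$. By \eqref{eq:id} and \eqref{eq:Q}, $Q=Q_0+Q_1+Q_2$, where
\[
Q_0=2t(2-n\gamma),\qquad Q_1=(2-n\gamma)\lambda S+2tgm,\qquad Q_2=\frac{t^2}{4}w^2-\lambda\delta T^2
\]
are homogeneous in $(k,l)$ of degrees $0$, $1$ and $2$. By \eqref{eq:est} and $S\le m$, we have $Q_0\ge-0.016$ and $Q_1\ge0.0149\,m$.

If $k\ge l$, then $w\ge tT$, so $Q_2\ge(t^4/4-0.006)T^2\ge0$. This gives $Q>0$ for $m\ge2$. For $m=1$ we have $Q_2>0.03$, and again $Q>0$.

If $k<l$, then $m\ge3$ and $S\le0.586\,m$, so $Q_1\ge0.0228\,m$. For real $k,l\ge0$ with $k+l=n$, the polynomial $Q$ coincides with \eqref{eq:fdet}. By Lemma \ref{lem:grid}, it is at least $-t^2/8>-0.0215$ there, and it is nonnegative at integer points. This settles $m=n$. For $m<n$, put $s:=m/n$. Then
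\begin{align*}
\frac{Q(k,l)}{1-s}&=\frac{s^2}{1-s}Q(k/s,l/s)+Q_1(k,l)+(1+s)Q_0\\
&\ge-\frac{0.0215\,m}{n-m}+0.0228\,m-0.032.
\end{align*}
The last expression is concave in $m$ and positive at $m=3$ and $m=n-1$. Hence $Q\ge0$.

\medskip\noindent\emph{Three levels.}
We shift weight between two levels, in the manner of Motzkin and Straus \cite{MS}. Suppose for the moment that $0\le\lambda\le1$ and $\zeta\ge0$. Fix $y$ and replace $(n_0,n_2)$ by $(n_0+s,n_2-s)$ for $-n_0\le s\le n_2$, changing $T$ accordingly. The last term of $E$ is concave in $s$, since the square of an affine function divided by a positive affine function is convex. The other terms form a quadratic in $s$ whose coefficient of $s^2$ is
\[
\lambda(1-t^2)(y_0^2-y_2^2)-(y_0-ty_2)^2=-(1-\lambda)(y_0-ty_2)^2-\lambda(ty_0-y_2)^2\le0.
\]
So $E$ is concave in $s$. At each endpoint it is, up to a factor $1$ or $t$, a two-level form with the same $m$, $\lambda$ and $\zeta$.

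For $44\le n\le47$, the two-level case now gives $E(\lambda,\zeta)\ge0$. For $n\ge48$, it gives $E(1,\zeta_1)\ge0$, because $\zeta_1=2-t^2(m-1)/4\ge0$ when $m\le47$. To pass from $1$ to $\lambda$, note that
\[
\zeta_\lambda-\zeta_1=(\lambda-1)\bigl(1+\gamma(m-1)\bigr),\qquad\Bigl(\sum_an_at^ay_a\Bigr)^2\le T\sum_an_ay_a^2.
\]
Since $T\ge1+t^2(m-1)$ and $\gamma<t^2$, we obtain
\[
E(\lambda,\zeta_\lambda)-E(1,\zeta_1)\ge(\lambda-1)\bigl(T-1-\gamma(m-1)\bigr)\sum_an_ay_a^2\ge0.
\]
Thus $\lambda_{\max}(\Gamma)\le\lambda T$ for every short $X$. Together with \eqref{eq:one}, this completes the proof of Lemma \ref{lem:large}.\qed

\end{document}
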